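\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pl}{\underline p}
\newcommand{\GM}{G_{\mathrm{MMV}}}
\newcommand{\GV}{G_{\mathrm{MV}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Constrained monotone mean--variance investment-reinsurance with two-sided jumps and random coefficients: a sharp comparison with mean--variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the monotone mean--variance (MMV) and mean--variance (MV) criteria for an insurer whose wealth can jump in both directions. The interest rate is deterministic, the drift and covariance are random and bounded, the covariance is uniformly nondegenerate, and strategies lie in a closed convex cone. Without upward jumps the two problems are known to have the same solution. Suppose instead that, for every position, upward jumps carry at most $\kappa$ times the remaining variance, and that squared conditional Sharpe ratios are at most $L-1$. We prove that the optimal MV gain is at least $1-e\kappa L^2$ times the optimal MMV gain, and that the constant $e$ is best possible. More precisely, we find an exact threshold $L_*(\kappa)$, asymptotic to $(e\kappa)^{-1/2}$ as $\kappa\downarrow0$. For $L<L_*(\kappa)$ we determine the optimal relation between the two values in terms of a Gaussian integral. For $L\geq L_*(\kappa)$ the MMV gain can be arbitrarily large while the MV gain is arbitrarily small. This breakdown does not occur for deterministic coefficients, for which we also find the optimal bound.
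\end{abstract}

\section{Introduction}

The mean--variance (MV) functional may prefer a smaller payoff to a larger one. Maccheroni et al.~\cite{MMRT} remove this defect by passing to its monotone hull, the monotone mean--variance (MMV) functional. When prices are continuous and the interest rate is deterministic, the two criteria have the same optimizer; see Trybu{\l}a and Zawisza~\cite{TZ}, Strub and Li~\cite{SL}, and Hu, Shi and Xu~\cite{HSX}.

Shi and Xu~\cite{SX} consider an insurer in the Cram\'er--Lundberg model with random coefficients and cone constraints. They solve the MMV problem by a backward stochastic differential equation (BSDE) with jumps, and show that its value and optimal strategy are again those of the MV problem. Their argument needs all jumps of wealth to be downward, and they leave two-sided jumps as an open question.

With upward jumps the two criteria can disagree. \v{C}ern\'y~\cite{C} characterizes their agreement in semimartingale markets. Li, Liang and Pang give conditions for agreement in a jump-diffusion model~\cite{LLP1} and in a stochastic factor model~\cite{LLP2}. \v{C}ern\'y, Ruf and Schweizer~\cite{CRS} solve both problems for general independent returns. These works decide whether the two values are equal, or compute them in a given model. To our knowledge, they do not bound one value by the other when the coefficients are random.

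We obtain the best possible bound of this kind, under Assumption~\ref{ass} below. Let $\GM$ and $\GV$ be the two optimal values in excess of the riskless terminal wealth. Let $\kappa$ bound the ratio of the variance of upward jumps to the remaining variance, and let $L-1$ bound the squared conditional Sharpe ratios. Then
\begin{equation}\label{head}
(1-e\kappa L^2)\,\GM\leq\GV\leq\GM ,
\end{equation}
and $e$ cannot be replaced by a smaller number. The model of~\cite{SX} has $\kappa=0$. Inequality \eqref{head} follows from Theorem~\ref{main}, our main result. Below an explicit threshold $L_*(\kappa)$, that theorem gives the optimal nonlinear bound, together with a rescaling of the MMV strategy that achieves it under the MV criterion. It also shows that no bound holds at or above the threshold. Optimality refers to the whole class of markets with given $(\kappa,L)$, and one stock suffices to demonstrate it. Theorem~\ref{det} shows that the threshold is caused by the randomness of the coefficients.

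As a preparation, we solve the MMV problem with two-sided jumps. This step adapts known tools: the reduction to a truncated quadratic loss~\cite{C,CRS}, and the opportunity processes of \v{C}ern\'y and Kallsen~\cite{CK} and Czichowsky and Schweizer~\cite{CS}. The comparison uses the Bellman function method, in the tradition of Burkholder~\cite{B} and Vasyunin~\cite{V}. The extremal markets are reflected and stopped versions of the model of Kim and Omberg~\cite{KO}, with rare large jumps added.

Section~\ref{sec2} sets up the model. Section~\ref{sec3} finds the candidate bound heuristically. Section~\ref{sec4} solves the BSDE and the MMV problem. Section~\ref{sec5} proves the comparison and its sharpness, and Section~\ref{sec6} concludes.

\section{Problem formulation}\label{sec2}

Fix $T>0$. Let $W$ be a multidimensional Brownian motion and $\gamma$ an independent Poisson random measure with compensator $\nu(\mathrm dy)\dd t$, where $\nu$ is a $\sigma$-finite measure on a Borel space. Write $\tilde\gamma$ for the compensated measure. The filtration $(\mathcal F_t)$ is the augmented natural one, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. A prime denotes the transpose of a matrix or the derivative of a scalar function. The constant $C$ may change from line to line.

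\subsection{The insurance and financial model}

The insurer has access to $d$ risky positions, with cumulative excess returns
\[
\mathrm dR_t=\mu_t\dd t+\sigma_t\dd W_t+\int\beta_t(y)\,\tilde\gamma(\mathrm dt,\mathrm dy),
\]
where $\mu,\sigma,\beta$ are predictable. The interest rate $r$ is bounded and deterministic, and $h_t=\exp\int_t^Tr_s\dd s$. Given a closed convex cone $\Pi\subset\R^d$, let $\U$ be the set of predictable $\Pi$-valued processes $\pi$ with $\E\int_0^T|\pi_t|^2\dd t<\infty$. The wealth satisfies $\mathrm dX=rX\dd t+\pi'\dd R$ and $X_0=x$, so that
\[
h_tX_t=xh_0+\int_0^th_s\pi_s'\dd R_s .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The processes $\mu$ and $\Sigma:=\sigma\sigma'+\int\beta\beta'\dd\nu$ are bounded, and $\Sigma$ is uniformly positive definite. There is a constant $\kappa\geq0$ such that, for a.e.\ $(t,\omega)$,
\begin{equation}\label{A}
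\int[(v'\beta)^+]^2\dd\nu\leq\kappa\Bigl(|\sigma'v|^2+\int[(v'\beta)^-]^2\dd\nu\Bigr),\qquad v\in\Pi .
\end{equation}
\end{assumption}

To obtain the model of~\cite{SX}, let $\nu$ be the claim intensity times the claim law, and let the last coordinate of $\pi$ be the nonnegative retention level. This coordinate has no Brownian part and has $\beta_d(y)=-y$. The other coordinates are stocks without jumps, and the constant premium term is absorbed into $x$. Then $\kappa=0$. If the stocks keep a uniformly positive definite Brownian covariance, one may add to them independent jumps of either sign with bounded variance rate, and \eqref{A} holds for some finite $\kappa$. Neither claims nor price jumps need to be bounded.

\subsection{The MMV and MV problems}

Fix $\theta>0$ and let $\mathcal D=\{\Lambda\in L^2(\mathcal F_T):\Lambda\geq0,\ \E\Lambda=1\}$. We consider
\begin{align}
xh_0+\GM&:=\sup_{\pi\in\U}\inf_{\Lambda\in\mathcal D}\E\Bigl[\Lambda X_T+\frac{\Lambda^2-1}{2\theta}\Bigr],\label{MMV}\\
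xh_0+\GV&:=\sup_{\pi\in\U}\Bigl[\E X_T-\frac\theta2\operatorname{Var}X_T\Bigr].\label{MV}
\end{align}
In~\cite{SX} the infimum runs over a class of strictly positive densities. That class contains every density that is bounded and bounded away from zero. It is therefore dense in $\mathcal D$ and gives the same infimum.

\subsection{Two opportunity processes}

For $s\in[0,T]$ and $u\in\U$, define the \emph{shortfall} $D_t=1-\int_s^tu'\dd R$ for $t\geq s$. It satisfies $\E\sup_tD_t^2<\infty$. Put
\begin{equation}\label{PQ}
P_s=\essinf_{u\in\U}\E_s[(D_T^+)^2],\qquad Q_s=\essinf_{u\in\U}\E_s[D_T^2].
\end{equation}
For every $X\in L^2$,
\begin{equation}\label{embed}
\E X-\frac\theta2\operatorname{Var}X=\max_{\zeta\in\R}\Bigl\{\zeta-\frac1{2\theta}-\frac\theta2\E(\zeta-X)^2\Bigr\}.
\end{equation}
Only $\zeta>xh_0$ matters in \eqref{MV}. For such $\zeta$ we have $\zeta-X_T=(\zeta-xh_0)D_T$, with $s=0$ and $u=h\pi/(\zeta-xh_0)$. Optimizing over $u$ and $\zeta$ gives
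\begin{equation}\label{GV}
\GV=\frac1{2\theta}\Bigl(\frac1{Q_0}-1\Bigr).
\end{equation}

\begin{definition}
For $L>1$, let $\M(\kappa,L)$ be the class of markets that satisfy Assumption~\ref{ass} with constant $\kappa$ and have $Q_t\geq1/L$ a.s.\ for every $t$.
\end{definition}

The last condition involves only the classical MV problem. A gain $G$ with Sharpe ratio $S\geq0$ satisfies $\inf_{c\geq0}\E(1-cG)^2=1/(1+S^2)$. So the condition says that conditional Sharpe ratios over $[t,T]$ do not exceed $\sqrt{L-1}$. By the next lemma, it always holds for some $L$.

\begin{lemma}\label{est}
Let $K=\|\int_0^T\mu'\Sigma^{-1}\mu\dd t\|_\infty$. Then $e^{-(1+\kappa)K}\leq P_s\leq Q_s\leq1$ and $Q_s\geq e^{-K}$. If $u\in\U$ vanishes a.e.\ on $\{D_-\leq0\}$, then
\begin{equation}\label{coer}
\E_s\int_s^T|u|^2\dd t\leq C\,\E_s[(D_T^+)^2].
\end{equation}
\end{lemma}

\begin{proof}
Clearly $P_s\leq Q_s\leq1$. For every real $j$,
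\begin{equation}\label{chi}
[(1-j)^+]^2-1+2j\geq(j^-)^2 .
\end{equation}
By It\^o's formula, \eqref{chi} and \eqref{A}, the drift of $(D^+)^2$ is at least $u'\Sigma u/(1+\kappa)-2D_-u'\mu$ on $\{D_->0\}$. Elsewhere it is nonnegative. Set $\rho_t=(1+\kappa)\int_s^t\mu'\Sigma^{-1}\mu$. Completing the square shows that $e^{\rho}(D^+)^2$ is a submartingale, which gives the lower bound for $P$. It also shows that the drift of $e^{2\rho}(D^+)^2$ is at least $1_{\{D_->0\}}u'\Sigma u/(2+2\kappa)$, which gives \eqref{coer}. The drift of $D^2$ is $u'\Sigma u-2D_-u'\mu$, and the bound for $Q$ follows in the same way.
\end{proof}

Here and below we use the fact that It\^o's formula holds for $C^1$ functions of one variable with absolutely continuous derivative~\cite[Theorem IV.71]{Pr}.

For $v\in\U$, the \emph{feedback $v$ started at $s$} is the strategy $u=vD_-^+$, where $\mathrm dD=-D_-^+v'\dd R$ and $D_s=1$. This $D$ is a stochastic exponential stopped at the first jump with $v'\beta\geq1$. In particular, $D_->0$ up to and including that time. The strategy is admissible after localization. By \eqref{coer} and monotone convergence, it is itself admissible if $\E[(D_{\tau_i}^+)^2]$ is bounded along a localizing sequence $(\tau_i)$.

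\section{Candidate bound: a heuristic derivation}\label{sec3}

Suppose that $P$ has martingale part $\int\Delta'\dd W+\iint\Gamma\dd\tilde\gamma$ and predictable finite variation part $A$. On $\{D_->0\}$, the predictable finite variation part of $P(D^+)^2$ is then
\begin{equation}\label{ito}
D_-^2\bigl[\mathrm dA+H(u/D_-)\dd t\bigr],
\end{equation}
where
\begin{align*}
H(v)={}&P_-\bigl(|\sigma'v|^2-2v'\mu\bigr)-2v'\sigma\Delta\\
&+\int\Bigl[(P_-+\Gamma)\bigl([(1-v'\beta)^+]^2-1\bigr)+2P_-v'\beta\Bigr]\dd\nu .
\end{align*}
Dynamic programming suggests the BSDE
\begin{equation}\label{BSDE}
\mathrm dP=-\inf_{v\in\Pi}H(v)\dd t+\Delta'\dd W+\int\Gamma(y)\,\tilde\gamma(\mathrm dt,\mathrm dy),\qquad P_T=1,
\end{equation}
with a minimizer $\xi$ of $H$ as the optimal feedback.

An MV investor is also penalized when an upward jump makes $D$ negative, so she should hold only a fraction $\ell(P_-)$ of $\xi$. We look for a function $f$ with $f(1)=1$ such that, under this feedback,
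\begin{equation}\label{Phi}
\Phi=f(P)(D^+)^2+(D^-)^2
\end{equation}
is a supermartingale. This would give $Q\leq f(P)$. Set
\begin{equation}\label{glk}
\ell=\frac{pf'}f,\qquad g=f-pf',\qquad k=fg-\kappa pf' .
\end{equation}
This choice of $\ell$ removes $\mu$ from the drift of $\Phi$.

The worst upward jumps should be rare and very large. In the limit they leave $H$ unchanged and add $\kappa\ell^2|\sigma'\xi|^2D^2$ to the drift of $\Phi$. That drift becomes $D^2B(P,\sigma'\xi,\Delta)$, where
\begin{equation}\label{B}
B(p,v,\Delta)=\tfrac12f''|\Delta|^2+2(1-\ell)f'\,v\cdot\Delta+\bigl((f+\kappa)\ell^2-pf'\bigr)|v|^2 .
\end{equation}
The last coefficient equals $-\ell k/f$. For the best $f$, the form $B$ should be negative semidefinite and degenerate, which leads to
\begin{equation}\label{ODE}
-pf''\,k=2g^2f' .
\end{equation}
At the lowest value of $P$ we must have $\Delta=0$, so there we ask that $k=0$. The substitution $g=\kappa/z^2$, $f=\kappa F(z)$ turns \eqref{ODE} into the linear equation $zF'=(z^2-1)F-1$, and the boundary condition into $F'=0$. Section~\ref{sec5} proves that the resulting $f$ works for all jumps allowed by \eqref{A} and cannot be improved.

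\section{Solutions to the BSDE \eqref{BSDE} and the problem \eqref{MMV}}\label{sec4}

\begin{definition}
A triple $(P,\Delta,\Gamma)$ satisfying \eqref{BSDE} is a \emph{uniformly positive solution} if $P$ is adapted, c\`adl\`ag, bounded and bounded below by a positive constant, and $\Delta,\Gamma$ are predictable with $\E\int_0^T(|\Delta|^2+\|\Gamma\|_{L^2(\nu)}^2)\dd t<\infty$.
\end{definition}

At a point of $\gamma$, the quantity $P_-+\Gamma$ is the new value of $P$. Hence any constant bounds on $P$ hold for $P_-+\Gamma$ as well, $\mathrm dt\otimes\mathbb P\otimes\nu$-a.e. If $P\geq\delta>0$, then \eqref{chi} and \eqref{A} give
\[
H(v)\geq\frac{\delta}{1+\kappa}v'\Sigma v-2v'\Bigl(P_-\mu+\sigma\Delta+\int\Gamma\beta\dd\nu\Bigr),\qquad v\in\Pi .
\]
Also $H$ is continuous and $H(0)=0$. So $H$ has a predictable minimizer $\xi$ over $\Pi$, and every minimizer satisfies
\begin{equation}\label{vbar}
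|\xi|\leq\bar v:=C\bigl(1+|\Delta|+\|\Gamma\|_{L^2(\nu)}\bigr),\qquad |H(\xi)|\leq C\bar v^2 .
\end{equation}

\begin{lemma}\label{bsde}
The BSDE \eqref{BSDE} has a unique uniformly positive solution. Its first component is the process $P$ of \eqref{PQ}. The feedback $\xi$ started at $s$ is admissible and attains $P_s$.
\end{lemma}

\begin{proof}
Take any uniformly positive solution. By \eqref{ito}, the drift of $P(D^+)^2$ is nonnegative on $\{D_->0\}$. Elsewhere it equals $\int(P_-+\Gamma)[(D_--u'\beta)^+]^2\dd\nu\geq0$. Thus $P(D^+)^2$ is a submartingale for every $u\in\U$. Under the feedback $\xi$ it is a local martingale. Since $P$ is bounded away from zero, that feedback is admissible, and the local martingale is a martingale. So $P$ is given by \eqref{PQ}. It remains to prove existence.

Define $P$ by \eqref{PQ} and fix $s$. Switching $u$ off once $D\leq0$ does not increase $D_T^+$. By \eqref{coer}, the convex continuous functional $u\mapsto\E[(D_T^+)^2]$ has a bounded minimizing sequence. It therefore has a minimizer $u^s$, which we switch off in the same way. Pasting strategies on $\mathcal F_s$-measurable sets shows that $u^s$ attains $P_s$.

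Because $\Pi$ is a cone, the conditional minimum from an initial shortfall $\eta\in L^2(\mathcal F_s)$ is $P_s(\eta^+)^2$. It is attained by $\eta^+u^s$, which is admissible by \eqref{coer}. Concatenating strategies shows that $P(D^+)^2$ is a submartingale for every $u$ and a martingale for $u^s$. In particular, $P$ is a bounded submartingale. Its mean is right-continuous, since $u^s1_{(t,T]}\to u^s1_{(s,T]}$ in $L^2$ as $t\downarrow s$. Hence $P$ has a c\`adl\`ag version
\[
P=P_0+A+\int\Delta'\dd W+\iint\Gamma\dd\tilde\gamma ,
\]
with $A$ predictable and increasing and $\Delta,\Gamma$ square integrable. The process $A$ does not jump at the points of $\gamma$, so \eqref{ito} and \eqref{vbar} apply. We must show that $\bar A:=A+\int H(\xi)\dd t$ vanishes.

The expected number of points of $\gamma$ with $\bar v|\beta|\geq1$ is at most $C\E\int_0^T\bar v^2\dd t<\infty$. Let $\tau_s$ be the first such time after $s$, or $T$ if there is none. The intervals $(s,\tau_s]$ with $s$ rational cover $(0,T]$. Under the feedback $\xi$ started at $s$, we have $D_->0$ on $(s,\tau_s]$. After localization, the submartingale property and \eqref{ito} give $\mathrm d\bar A\geq0$ on this interval, and hence everywhere.

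For $u^s$, the martingale property now forces both $\mathrm d\bar A=0$ and $H(u^s/D_-)=H(\xi)$ on $\{D_->0\}$. By \eqref{vbar}, $u^s$ is a feedback $v$ with $|v|\leq\bar v$. Its shortfall therefore satisfies $D_->0$ on $(s,\tau_s]$, and $\mathrm d\bar A=0$ there. Thus $\bar A=0$.
\end{proof}

\begin{theorem}\label{sol}
Let $\hat\zeta=xh_0+1/(\theta P_0)$ and
\[
\hat\pi_t=\Bigl(\frac{\hat\zeta}{h_t}-\hat X_{t-}\Bigr)^+\xi_t,\qquad\hat\Lambda=\theta(\hat\zeta-\hat X_T)^+,
\]
where $\hat X$ is the wealth under $\hat\pi$. Then $(\hat\pi,\hat\Lambda)\in\U\times\mathcal D$ is a saddle point of \eqref{MMV}, and
\begin{equation}\label{GM}
\GM=\frac1{2\theta}\Bigl(\frac1{P_0}-1\Bigr).
\end{equation}
If $\kappa=0$, then $\hat\Lambda>0$, $\GV=\GM$, and $\hat\pi$ is also optimal for \eqref{MV}.
\end{theorem}

\begin{proof}
Let $D$ be the shortfall of the feedback $\xi$ started at $0$. Then $\hat\zeta-h\hat X=D/(\theta P_0)$, so $\hat\pi\in\U$ and $\hat\Lambda=D_T^+/P_0$. The first-order conditions on the cone $\U$ are
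\[
\E\Bigl[D_T^+\int_0^Tu'\dd R\Bigr]\leq0\quad(u\in\U),\qquad\E[D_T^+(1-D_T)]=0 .
\]
The second gives $\E\hat\Lambda=1$, and $\E\hat\Lambda^2=1/P_0$ by Lemma~\ref{bsde}. The two conditions show that the objective at $(\pi,\hat\Lambda)$ is at most $xh_0+(1/P_0-1)/(2\theta)$, with equality at $\hat\pi$. On the other hand, $\hat\Lambda$ minimizes $\Lambda(\hat X_T-\hat\zeta)+\Lambda^2/(2\theta)$ pointwise over $\Lambda\geq0$. This proves the saddle property and \eqref{GM}.

If $\kappa=0$, then $\xi'\beta\leq0$ a.e., so $D>0$ and $Q_0=\E D_T^2=P_0$. The remaining assertions follow from \eqref{embed} and \eqref{GV}.
\end{proof}

In the model of~\cite{SX}, the process $1/P$ is the solution $Y$ used there, and we recover the strategy, the value and the coincidence result of~\cite[Theorems 4.3 and 5.3]{SX}. In general, $\hat\Lambda$ vanishes on the event that a jump with $\xi'\beta\geq1$ occurs.

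\section{Link to the classical MV problem}\label{sec5}

In this section $\kappa>0$ unless stated otherwise.

\subsection{The comparison function}

For $a>1$ and $z>0$, define
\[
F_a(z)=\frac{e^{z^2/2}}z\Bigl(\frac{ae^{-a^2/2}}{a^2-1}+\int_z^ae^{-s^2/2}\dd s\Bigr),\qquad w_a(z)=z^2F_a(z)-1 .
\]
We drop the index $a$ when it is fixed. Differentiation gives
\begin{equation}\label{Fw}
zF'=w-F,\qquad w'=z(F+w),\qquad(zF')'=2zF+(z^2-1)F' .
\end{equation}
We have $F'(a)=0$, and $(zF')'>0$ at every zero of $F'$. Hence $F'<0$ on $(0,a)$, where $F$ decreases from $\infty$ to $1/(a^2-1)$. For $a\geq a_0:=\sqrt{1+\kappa}$, there is thus a unique $b=b(a)\in(0,a]$ with
\begin{equation}\label{b}
\kappa F_a(b)=1 .
\end{equation}
Since
\[
\partial_aF_a(z)=-\frac{2a^2e^{(z^2-a^2)/2}}{(a^2-1)^2z}<0,
\]
the function $b(\cdot)$ is continuous and strictly decreasing, with $b(a_0)=a_0$. As $a\to\infty$,
\[
\kappa F_a(\sqrt\kappa)\to\sqrt\kappa\,e^{\kappa/2}\int_{\sqrt\kappa}^\infty e^{-s^2/2}\dd s<1 .
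\]
So there is a unique $a_*>a_0$ with $b(a_*)=\sqrt\kappa$. We define the \emph{threshold} by
\begin{equation}\label{Lstar}
L_*(\kappa)=\frac{a_*^2-1}\kappa,\quad\text{where}\quad\frac{a_*e^{-a_*^2/2}}{a_*^2-1}+\int_{\sqrt\kappa}^{a_*}e^{-s^2/2}\dd s=\frac{e^{-\kappa/2}}{\sqrt\kappa}.
\end{equation}

Let $a_0\leq a<a_*$. Then $w(b)=b^2/\kappa-1>0$, and $w>0$ on $[b,a]$ by \eqref{Fw}. Put
\[
c=c(a)=e^{-b^2}\frac{b^2-\kappa}\kappa,\qquad p_a(z)=\frac{c\,e^{z^2}}{w_a(z)},\qquad\pl(a)=p_a(a)=c\,e^{a^2}(a^2-1).
\]
By \eqref{Fw}, $p_a'/p_a=z^2F'/w$. So $p_a$ decreases strictly from $1$ to $\pl(a)$ on $[b,a]$, and $p_a'(a)=0$. The function $\pl(\cdot)$ is continuous and tends to $0$ as $a\uparrow a_*$. The \emph{comparison function} $f_a$ is defined on $[\pl(a),1]$ by
\begin{equation}\label{f}
f_a\bigl(p_a(z)\bigr)=\kappa F_a(z),\qquad b\leq z\leq a .
\end{equation}

\begin{lemma}\label{key}
Let $a_0<a<a_*$ and $f=f_a$, and let $\ell,g,k$ be given by \eqref{glk}.
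\begin{enumerate}
\item[(a)] The function $f$ is $C^1$, strictly increasing and strictly concave on $[\pl,1]$, with
\[
f(\pl)=\frac\kappa{a^2-1},\qquad f(1)=1,\qquad f'(1)=1-\frac\kappa{b^2}.
\]
Moreover $g>0$, $0<\ell<1$ and $k(\pl)=0$. On $(\pl,1]$, $f$ is smooth, $k>0$, and \eqref{ODE} holds.
\item[(b)] The function $y\mapsto1/f(1/y)$ is convex.
\item[(c)] For $p,q\in[\pl,1]$ and $j\in\R$, write $\ell=\ell(p)$ and
\[
J(p,q,j)=f(q)[(1-\ell j)^+]^2+[(\ell j-1)^+]^2-g(p)-qf'(p)[(1-j)^+]^2 .
\]
Then $J(p,q,j)\leq\ell^2\bigl[(j^+)^2-\kappa(j^-)^2\bigr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $p=p_a(z)$, formulas \eqref{Fw} and \eqref{f} give
\begin{equation}\label{par}
pf'=\frac{\kappa w}{z^2},\qquad p^2f'=\frac{\kappa ce^{z^2}}{z^2},\qquad g=\frac\kappa{z^2},\qquad k=-\frac{\kappa^2F'}z .
\end{equation}
For $z<a$ it follows that $\mathrm dg/\mathrm df=-2/(z^3F')=2g^2/k$. Since $g'=-pf''$, this is \eqref{ODE}. The other assertions can be read off from \eqref{par} and \eqref{ODE}.

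(b) The derivative at $y=1/p$ is $p^2f'/f^2=(c/\kappa)(zFe^{-z^2/2})^{-2}$. Both this expression and $y$ increase with $z$.

(c) Suppose first that $j\geq0$, and let $\iota=(1-j)^+$. The tangent inequality from (b) reads
\[
\frac1{f(q)}\geq\frac{(1-\ell)^2}{g(p)}+\frac{\ell^2}{qf'(p)} .
\]
By the Cauchy--Schwarz inequality, $f(q)(1-\ell+\ell\iota)^2\leq g(p)+qf'(p)\iota^2$. As $(1-\ell j)^+\leq1-\ell+\ell\iota$, we get $J\leq[(\ell j-1)^+]^2\leq\ell^2j^2$.

For negative $j$ we need three auxiliary functions of $p=p_a(z)$:
\begin{gather*}
m=\frac{p^2f'}g=ce^{z^2},\qquad S=\frac1{\sqrt{f'}}=\sqrt{\frac c\kappa}\,\frac{ze^{z^2/2}}w,\\
U=\frac{fS}p=\sqrt{\frac\kappa c}\,zFe^{-z^2/2}.
\end{gather*}
By \eqref{Fw}, $\mathrm dS/\mathrm dz=-\sqrt{c/\kappa}\,e^{z^2/2}/w^2$ and $\mathrm dU/\mathrm dz=-\sqrt{\kappa/c}\,e^{-z^2/2}$. Hence, for $p>\pl$,
\[
U'(p)=\frac{\kappa m(p)}{p^2}S'(p),\qquad\frac1{S'(p)}=-\sqrt{\kappa c}\,z^2e^{z^2/2}F'(z).
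\]
Again by \eqref{Fw}, $(z^2e^{z^2/2}F')'=2z^2e^{z^2/2}w>0$. So $S'$ is positive and decreasing in $p$, and so is $m$. For $q<p$, Chebyshev's integral inequality for the decreasing functions $s^{-2}$ and $S'(s)$ yields
\begin{equation}\label{cheb}
U(p)-U(q)\geq\kappa m(p)\int_q^p\frac{S'(s)}{s^2}\dd s\geq\frac{\kappa m(p)}{pq}\bigl(S(p)-S(q)\bigr).
\end{equation}

Fix $p$. For $\alpha=-j\geq0$, set
\[
\Theta(\alpha)=\max_{q\in[\pl,1]}\bigl\{f(q)(1+\ell\alpha)^2-qf'(p)(1+\alpha)^2\bigr\}+\kappa\ell^2\alpha^2 .
\]
We must show that $\Theta(\alpha)\leq g(p)=\Theta(0)$. By strict concavity the maximizer $q=q(\alpha)$ is unique. With $\rho=(1+\ell\alpha)/(1+\alpha)\leq1$, it satisfies $q\leq p$ and $f'(q)\rho^2\leq f'(p)$, that is, $\rho\leq S(q)/S(p)$. The envelope theorem gives
\[
\Theta'(\alpha)=2\ell q(1+\alpha)\lambda(\rho),\qquad\lambda(s):=\frac{f(q)}qs+\frac{\kappa m(p)}{pq}(1-s)-\frac{f(p)}p .
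\]
If $q=p$, then $\lambda(\rho)=-(1-\rho)k/(pg)\leq0$. If $q<p$, then $\lambda(1)\geq0$ because $f(s)/s$ is decreasing, while $\lambda(S(q)/S(p))\leq0$ by \eqref{cheb}. Since $\lambda$ is affine and $\rho\leq S(q)/S(p)<1$, again $\lambda(\rho)\leq0$. Thus $\Theta$ is nonincreasing.
\end{proof}

\begin{lemma}\label{conv}
Let $a_0<a<a_*$ and suppose that $P\geq\pl(a)$. Then the feedback $\ell(P_-)\xi$ started at any $s$ is admissible, and its shortfall satisfies $\E_s[D_T^2]\leq f_a(P_s)$. In particular, $Q_s\leq f_a(P_s)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{key}(a), $f'$ is absolutely continuous. The occupation time formula gives $\Delta=0$ a.e.\ on $\{P_-=\pl\}$, and we set $f''(\pl)=0$. Let $\Phi$ be as in \eqref{Phi}, and write $v=\sigma'\xi$ and $j=\xi'\beta$. Once $D\leq0$, the process $\Phi$ is constant. Before that, its drift divided by $D_-^2$ is
\begin{align*}
&-f'H(\xi)+\tfrac12f''|\Delta|^2+f(\ell^2|v|^2-2\ell\xi'\mu)-2\ell f'\,v\cdot\Delta\\
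&\quad+\int\Bigl[f(P_-+\Gamma)[(1-\ell j)^+]^2+[(\ell j-1)^+]^2-f-f'\Gamma+2f\ell j\Bigr]\dd\nu ,
\end{align*}
where omitted arguments equal $P_-$. Since $f\ell=P_-f'$, this is
\begin{equation}\label{drift}
B(P_-,v,\Delta)-\kappa\ell^2|v|^2+\int J(P_-,P_-+\Gamma,j)\dd\nu .
\end{equation}
We have $B(\pl,v,0)=0$ because $k(\pl)=0$. For $p>\pl$, equation \eqref{ODE} gives
\[
B(p,v,\Delta)=-\frac\ell{fk}\Bigl|kv-\frac{fg}p\Delta\Bigr|^2\leq0 .
\]
By Lemma~\ref{key}(c) and \eqref{A}, the rest of \eqref{drift} is nonpositive too. So $\Phi$ is a nonnegative local supermartingale, and hence a supermartingale. Admissibility follows from $\Phi\geq f(\pl)(D^+)^2$. Finally, $\Phi_s=f(P_s)$ and $\Phi_T=D_T^2$.
\end{proof}

\subsection{The sharp comparison}

\begin{theorem}\label{main}
Let $\kappa>0$, $L>1$, $a=\sqrt{1+\kappa L}$ and $b=b(a)$.
\begin{enumerate}
\item[(i)] Suppose that $L<L_*(\kappa)$. In every market of $\M(\kappa,L)$,
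\begin{equation}\label{sharp}
\pl(a)\leq P_t\leq Q_t\leq f_a(P_t),\qquad t\in[0,T],
\end{equation}
and consequently
\begin{equation}\label{lin}
\Bigl(1-\frac\kappa{b^2}\Bigr)\GM\leq\frac1{2\theta}\Bigl(\frac1{f_a(P_0)}-1\Bigr)\leq\GV\leq\GM .
\end{equation}
The strategy
\[
\pi_t=\ell(P_{t-})\Bigl(\frac\zeta{h_t}-X_{t-}\Bigr)^+\xi_t,\qquad\zeta=xh_0+\frac1{\theta f_a(P_0)},
\]
is admissible, and its MV utility exceeds $xh_0$ by at least the second term in \eqref{lin}.
\item[(ii)] Suppose that $L<L_*(\kappa)$. For every $p\in[\pl(a),1]$, there is a sequence of markets in $\M(\kappa,L)$ along which $(P_0,Q_0)\to(p,f_a(p))$. Thus none of $\pl(a)$, $f_a$ and $1-\kappa/b^2$ can be improved.
\item[(iii)] Suppose that $L\geq L_*(\kappa)$. There is a sequence of markets in $\M(\kappa,L)$ along which $\GM\to\infty$ and $\GV\to0$.
\end{enumerate}
The markets in (ii) and (iii) can be chosen with one stock, constant $\sigma$ and $\beta$, and either $\Pi=\R$ or $\Pi=\R_+$.
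\end{theorem}

\begin{proof}
The proof consists of three claims.

\medskip\noindent\textbf{Claim 1.} Assertion (i) holds.

Let $p_1=\inf_t\essinf P_t$, which is positive by Lemma~\ref{est}. Suppose that $p_1<\pl(a)$. Then $p_1=\pl(\bar a)$ for some $\bar a\in(a,a_*)$. Lemma~\ref{conv} gives $1/L\leq Q_t\leq f_{\bar a}(P_t)$ for every $t$. By the definition of $p_1$,
\[
\frac1L\leq f_{\bar a}(p_1)=\frac\kappa{\bar a^2-1}<\frac\kappa{a^2-1}=\frac1L,
\]
a contradiction. So $P\geq\pl(a)$, and Lemma~\ref{conv} gives \eqref{sharp}. Together with \eqref{embed}, it also gives the assertion about $\pi$. By Lemma~\ref{key}(b), $1/f_a(P_0)-1\geq f_a'(1)(1/P_0-1)$. Now \eqref{lin} follows from \eqref{GV} and \eqref{GM}.

\medskip\noindent\textbf{Claim 2.} Let $\bar a\in(a_0,a_*)$ and $\bar z\in[b(\bar a),\bar a]$. For all large $n$, there is a one-stock market satisfying Assumption~\ref{ass} in which
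\begin{equation}\label{claim2}
P_0\leq p_{\bar a}(\bar z),\qquad Q_0\geq\frac{\kappa F_{\bar a}(\bar z)}{1+C/n},\qquad Q_t\geq\frac{\kappa/(\bar a^2-1)}{1+C/n}\quad\text{for all }t,
\end{equation}
with $C$ independent of $n$.

\emph{The market.} A linear change of time preserves \eqref{A}, $P$ and $Q$, so we may take $T=n$. Let $\alpha_t=\bar a-(\bar a-a_0)t/n$. Let $Z$ be the Ornstein--Uhlenbeck process reflected downward at this moving barrier:
\[
\mathrm dZ=-\tfrac12Z\dd t-\mathrm dW-\mathrm d\Xi,\qquad Z_0=\bar z,\qquad Z_t\leq\alpha_t .
\]
Here $\Xi$ is continuous and nondecreasing, and grows only when $Z_t=\alpha_t$. Let $N$ be an independent Poisson process of intensity $\kappa/n^2$. Let $\tau$ be the first time at which $N$ jumps or $Z_t\leq b(\alpha_t)$. Since $b(a_0)=a_0$, we have $\tau\leq n$. Take $\sigma=1$ and $\beta=n$, so that \eqref{A} holds for $\Pi=\R$ and for $\Pi=\R_+$. For a constant $\eta>0$ chosen below, set
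\[
\mu=\bigl(Z+(\eta+\kappa)/n\bigr)1_{[0,\tau]} .
\]
Then $\mathrm dR=(Z+\eta/n)\dd t+\mathrm dW+n\dd N$ up to time $\tau$, and $R$ is a martingale afterwards.

Define $\bar P_t=p_{\alpha_t}(Z_t)$ and $\bar Q_t=\kappa F_{\alpha_t}(Z_t)$ for $t<\tau$, and $\bar P_t=\bar Q_t=1$ for $t\geq\tau$. These processes jump only when $N$ does. Up to time $\tau$, the pair $(\alpha_t,Z_t)$ stays in a compact set, independent of $n$, on which $w>0$. Differentiating \eqref{b} gives
\[
c'(\alpha)=2b^2e^{-b^2}(\partial_\alpha F_\alpha)(b),\qquad b=b(\alpha),\quad\alpha>a_0,
\]
so $c$ is Lipschitz on $[a_0,\bar a]$. The motion of $\alpha_t$ therefore contributes only $O(1/n)$ to the drifts of $\bar P$ and $\bar Q$. The reflection contributes nothing, because $p_\alpha'(\alpha)=F_\alpha'(\alpha)=0$. Below, $p,F,w$ carry the index $\alpha_t$ and are evaluated at $z=Z_t$.

\emph{The upper bound for $P_0$.} Let $v=zF/w$, which is bounded and bounded below by a positive constant. From \eqref{Fw} we get $p'=(z-v)p$ and $\partial_zv=1-v^2-zv$, and hence $p''-zp'=2v^2p$. Use the feedback $v1_{[0,\tau]}$. For large $n$ we have $nv\geq1$, so a jump of $N$ sends $D^+$ to zero. Before $\tau$, the drift of $\bar P(D^+)^2$ divided by $D^2$ is at most
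\[
\tfrac12(p''-zp')+p(v^2-2vz)+2vp'+\frac{C-2\eta pv}n=\frac{C-2\eta pv}n ,
\]
where $C$ depends on neither $\eta$ nor $n$. Fix $\eta$ so large that this is nonpositive. Then $P_0\leq\E[(D_T^+)^2]\leq\bar P_0$.

\emph{The lower bound for $Q$.} Fix $s$ and any $u\in\U$, and work on $\{s<\tau\}$. From \eqref{Fw},
\[
zF-F'=\frac{F+1}z,\qquad F''-zF'=\frac{2(F+1)}{z^2}.
\]
Up to an error bounded by $C(u^2+D^2)/n$, the drift of $\bar QD^2$ before $\tau$ is
\[
\frac\kappa2(F''-zF')D^2-2\kappa(zF-F')uD+\kappa Fu^2+\kappa u^2=\kappa(F+1)\Bigl(u-\frac Dz\Bigr)^2 .
\]
The term $\kappa u^2$ comes from the jump contribution $\kappa n^{-2}[(D-nu)^2-\bar QD^2]$. Since $D$ is a martingale after $\tau$, we have $\E_sD_T^2\geq\E_sD_\tau^2$. With $I=\E_s\int_s^\tau(u^2+D^2)\dd t$, it follows that
\begin{equation}\label{low}
\E_sD_T^2\geq\bar Q_s+\kappa\,\E_s\int_s^\tau\Bigl(u-\frac DZ\Bigr)^2\dd t-\frac CnI .
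\end{equation}
Counting only the event that $N$ jumps at $\tau$, we also have
\[
\E_sD_T^2\geq\E_s\int_{(s,\tau]}(D_--nu)^2\dd N\geq\kappa\,\E_s\int_s^\tau u^2\dd t-\frac CnI .
\]
The form $(u-D/z)^2+u^2$ is uniformly positive definite for $z\in[\sqrt\kappa,\bar a]$. Adding the two inequalities therefore gives $I\leq C\E_sD_T^2$ for large $n$. Inserting this into \eqref{low} gives $Q_s\geq\bar Q_s/(1+C/n)$. On $\{s\geq\tau\}$ we have $Q_s=\bar Q_s=1$. Since $\bar Q_s\geq\kappa/(\alpha_s^2-1)\geq\kappa/(\bar a^2-1)$, this proves \eqref{claim2}.

\medskip\noindent\textbf{Claim 3.} Assertions (ii) and (iii) hold.

For (ii), write $p=p_a(z)$. Apply Claim 2 with $\bar a\uparrow a$ and $\bar z\to z$, choosing $n$ large enough at each step. Since $\bar a<a$, the resulting markets belong to $\M(\kappa,L)$. They satisfy $\limsup P_0\leq p$ and $\liminf Q_0\geq f_a(p)$. By Claim 1, $Q_0\leq f_a(P_0)$. As $f_a$ is continuous and strictly increasing, $(P_0,Q_0)\to(p,f_a(p))$. Letting $p\uparrow1$ shows that the constant $f_a'(1)$ in \eqref{lin} is optimal.

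For (iii), note that $\M(\kappa,L)$ contains $\M(\kappa,\bar L)$ for every $\bar L\in(1,L_*)$. As $\bar a\uparrow a_*$, we have $\pl(\bar a)\to0$, and \eqref{par} gives $p^2f_{\bar a}'(p)\leq c(\bar a)e^{a_*^2}\to0$. Hence $f_{\bar a}(p)\to1$ for each $p\in(0,1)$. By (ii) and a diagonal argument, there are markets in $\M(\kappa,L)$ with $(P_0,Q_0)\to(0,1)$. The assertion follows from \eqref{GV} and \eqref{GM}.
\end{proof}

\begin{corollary}\label{cor}
For all $\kappa\geq0$ and $L>1$, inequality \eqref{head} holds on $\M(\kappa,L)$. This becomes false if $e$ is replaced by any smaller constant. Moreover, $\sqrt{e\kappa}\,L_*(\kappa)\geq1$ for $\kappa>0$, and $\sqrt{e\kappa}\,L_*(\kappa)\to1$ as $\kappa\downarrow0$.
\end{corollary}

\begin{proof}
The case $\kappa=0$ is contained in Theorem~\ref{sol}, and $\GV\leq\GM$ follows from $P_0\leq Q_0$. Let $\kappa>0$ and $a^2=1+\kappa L$. Equation \eqref{b} reads
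\begin{equation}\label{bL}
Lbe^{-b^2/2}=ae^{-a^2/2}+(a^2-1)\int_b^ae^{-s^2/2}\dd s .
\end{equation}
If $b<1$, the right side is at least $ae^{-a^2/2}+\int_1^a(s^2-1)e^{-s^2/2}\dd s=e^{-1/2}$. So $b^2\geq1/(eL^2)$, and this is trivially true for $b\geq1$. If $e\kappa L^2<1$, it follows that $b>\sqrt\kappa$, so $L<L_*$ and \eqref{lin} gives \eqref{head}. Otherwise the first inequality in \eqref{head} is trivial.

At $L=L_*$ we have $b=\sqrt\kappa$, so $e\kappa L_*^2\geq1$. Since $ae^{-a^2/2}\leq e^{-1/2}$, equation \eqref{bL} also gives
\[
\sqrt\kappa\,L_*\bigl(e^{-\kappa/2}-2\sqrt\kappa\bigr)\leq e^{-1/2}.
\]
This proves the limit. Finally, let $c_0<e$. For small $\kappa$ we have $c_0\kappa L_*^2<1$. Inequality \eqref{head} with $c_0$ in place of $e$ would then contradict Theorem~\ref{main}(iii) at $L=L_*$.
\end{proof}

\subsection{Deterministic coefficients}

For deterministic coefficients no restriction on $L$ is needed.

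\begin{theorem}\label{det}
Let $\kappa>0$ and suppose that $\mu,\sigma,\beta$ are deterministic. Then
\begin{equation}\label{lam}
1+2\theta\GM\leq(1+2\theta\GV)\exp(2\theta\kappa\GV).
\end{equation}
For each prescribed value $\GM>0$, equality is approached by one-stock markets with constant coefficients and $\Pi=\R_+$.
\end{theorem}

\begin{proof}
Define $f$ on $(0,1]$ by $1/p=f^{-1}\exp(\kappa(f^{-1}-1))$, where $f^{-1}=1/f(p)$. Then \eqref{lam} is equivalent to $Q_0\leq f(P_0)$. In the notation \eqref{glk}, we have $\ell=f/(f+\kappa)$ and $k=0$.

With $\Delta=\Gamma=0$, the BSDE \eqref{BSDE} is a linear ordinary differential equation with bounded coefficient. By uniqueness, its solution is $P$. We have $B(p,v,0)=0$ and $J(p,p,j)=-\kappa\ell^2j^2$ for $j\leq1$. For $j>1$, the inequality $f(1-\ell)^2\leq g$ gives $J(p,p,j)\leq\ell^2j^2$. So \eqref{drift} is nonpositive by \eqref{A}, and the proof of Lemma~\ref{conv} yields $Q_0\leq f(P_0)$.

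For sharpness, fix $p\in(0,1)$. Let $\mathrm dR=\mathrm dt+\mathrm dW+n\dd N$, where $N$ has intensity $\kappa/n^2$, and let $\Pi=\R_+$. Then $\inf H=-(1+\kappa/n^2)P$. We take $T=-\log p/(1+\kappa/n^2)$, so that $P_0=p$; a linear change of time restores any given horizon.

Every shortfall is a supermartingale here, so trading after $D\leq0$ cannot lower $\E D_T^2$. We may thus assume that trading stops then. Before that time, with $v=u/D_-\geq0$, the drift of \eqref{Phi} divided by $D_-^2$ is at least
\begin{align*}
&Pf'+f\cdot(v^2-2v)+\frac\kappa{n^2}\bigl([(nv-1)^+]^2-1\bigr)\\
&\qquad\geq(f+\kappa)(v-\ell)^2-\frac{2\kappa v}n-\frac\kappa{n^2}\geq-\frac{4\kappa}n .
\end{align*}
Since $\Phi\geq f(p)(D^+)^2$, Gronwall's inequality gives $Q_0\geq e^{-C/n}f(p)$. Now let $n\to\infty$.
\end{proof}

\section{Concluding remarks}\label{sec6}

The agreement of the MMV and MV criteria under downward jumps is the case $\kappa=0$ of a sharp inequality for two-sided jumps. For deterministic coefficients, the MV value and $\kappa$ always bound the MMV value. For random coefficients, a uniform bound over $\M(\kappa,L)$ holds exactly when $L<L_*(\kappa)$.

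By Lemma~\ref{est}, inequality \eqref{head} implies $(1-\kappa e^{2K+1})\GM\leq\GV$, which involves only the coefficients. We do not claim that this version is optimal in $K$, and finding the optimal bound for given $(\kappa,K)$ is a natural next question. The assumption of a deterministic interest rate is essential to the reduction in Section~\ref{sec2}.

\end{document}
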